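# An entrywise proof of ill-conditionedness for discrete Gabor phase retrieval with decaying windows

Claude

*Autonomous unpublished manuscript*

***Abstract*—Alaifari and Wellershoff showed that, for uniformly bounded and exponentially decaying windows, the stability constants of discrete Gabor phase retrieval grow at least exponentially with the dimension. We prove their theorem, with the same rate, by a single estimate on the individual measurements. The argument needs neither Plancherel's theorem nor the autocorrelation relation, and it treats even and odd dimensions together.**

**The bound holds already for signals of unit norm. For such signals, we show separately that a factor $\sqrt L$ can be gained in dimension $L$, and that geometric windows attain the resulting order when $L$ is odd.**

***Index Terms*—Phase retrieval, discrete Gabor transform, stability**

## I. Introduction and preliminary notions

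In *phase retrieval*, a signal $\mathbf x\in\mathbb C^L$ is to be determined, up to a constant phase factor, from the moduli of linear measurements. Its infinite-dimensional counterpart for frames is never uniformly stable [5]. For the continuous Gabor transform with Gaussian window, Alaifari and Grohs [1] quantified the instability by comparing the sum and the difference of two distant Gaussians.

Alaifari and Wellershoff [2, theorem 7] then obtained an exponential lower bound on the stability constants of the discrete problem, for uniformly bounded windows with exponential decay. Theirs is the only proof of this theorem known to us. It compares the sum and the difference of two spikes. The distance between their measurements is rewritten in terms of autocorrelations, by means of Plancherel's theorem and a convolution formula. The autocorrelations are then computed lag by lag, once for even and once for odd $L$.

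The purpose of this note is to remove that computation. Each Gabor coefficient of a two-spike signal is a sum of two terms, at least one of which comes from the tail of the window. Changing their relative sign therefore hardly changes the measurement, and this already proves the theorem.

The ingredients have precedents. Our test signals are those of [2], normalised. In matrix form, they also appear in the proof by Bojarovska and Flinth that short windows do not give injective measurements [4, proposition 2.3]. Applying the polarisation identity to a sum and a difference is standard, see Bandeira, Cahill, Mixon and Nelson [3, equation (1)]. Those authors also use distant components to explain the instability of localised real frames, an idea which they credit to Waldspurger. Finally, Iwen, Merhi and Perlmutter [6] estimate measurements one at a time to obtain polynomial lower bounds for short windows and nowhere vanishing signals. Our contribution is to observe that one estimate of this kind gives the whole theorem of [2].

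The proof is in section II and uses only the definitions. Section III, which the proof does not depend on, shows that the exponent cannot be improved.

### A. The Gabor measurements

Let $L\in\mathbb N=\{1,2,\dots\}$. Vectors in $\mathbb C^L$ are indexed modulo $L$, and $\mathbf e_0,\dots,\mathbf e_{L-1}$ is the standard basis. The *measurements* of $\mathbf x\in\mathbb C^L$ with *window* $\boldsymbol\phi\in\mathbb C^L$ form the $L\times L$ matrix

$$M_{\boldsymbol\phi}[\mathbf x](m,n):=\frac1L\left|\sum_{\ell=0}^{L-1}\mathbf x(\ell)\,\overline{\boldsymbol\phi(\ell-m)}\,\mathrm e^{-2\pi\mathrm i\ell n/L}\right|^2,\tag{1}$$

where $m,n\in\{0,\dots,L-1\}$. We write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

### B. Three types of decay

We use the classes of windows from [2].

**Definition 1** *Let $\Phi=\{\boldsymbol\phi_L\}_{L\in\mathbb N}$, with $\boldsymbol\phi_L\in\mathbb C^L$. The bounds below are required for all integers $\ell,L$ with $L_0\le\ell+1\le L$.*

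i. *$\Phi$ is* polynomially decaying *with parameters $L_0\in\mathbb N$, $c>0$, $\kappa\in\mathbb R$ if $|\boldsymbol\phi_L(\ell)|\le c\ell^{-\kappa}$ whenever $\ell\ge1$.*

ii. *$\Phi$ is* superpolynomially decaying *if item i holds for every $\kappa$, with $L_0$ and $c$ depending on $\kappa$.*

iii. *$\Phi$ is* exponentially decaying *with parameters $L_0\in\mathbb N$, $c>0$, $\lambda>0$ if $|\boldsymbol\phi_L(\ell)|\le c\mathrm e^{-\lambda\ell}$ whenever $\ell\ge1$.*

## II. Exponential growth of the stability constants

We first specify the quantities to be bounded.

**Definition 2 (Stability constants)** *The* stability constant *$c_L$ is the infimum of the numbers $K>0$ such that*

$$\inf_{\alpha\in\mathbb R}\|\mathbf x-\mathrm e^{\mathrm i\alpha}\mathbf y\|_2\le K\,\|M_{\boldsymbol\phi_L}[\mathbf x]-M_{\boldsymbol\phi_L}[\mathbf y]\|_{\mathrm F}\tag{2}$$

*for all $\mathbf x,\mathbf y\in\mathbb C^L$. The* normalised stability constant *$s_L\le c_L$ is obtained by requiring (2) for unit vectors only. We set $\inf\emptyset=1/0=\infty$.*

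**Remark 3 (On the normalisation)** *The theorem in [2] is stated for $c_L$. Read literally, it follows from scaling alone. For $\mathbf x=t\mathbf e_0$ and $\mathbf y=0$, the left side of (2) is linear in $t>0$ and the right side is quadratic, so $c_L=\infty$ for every window. Such failure of Lipschitz stability for squared measurements is well known (cf. [6, section 4]) and has nothing to do with decay. We make no use of it. Instead we bound $s_L$, as the argument in [2] in effect also does. This constant can be finite, see theorem 7.*

The following result contains [2, theorem 7].

**Theorem 4 (Main Result)** *Suppose that $\Phi$ is exponentially decaying with parameters $L_0,c,\lambda$, and that $\|\boldsymbol\phi_L\|_\infty<C$ for all $L\in\mathbb N$. Then, for every $L\ge2L_0$,*

$$c_L\ \ge\ s_L\ \ge\ \frac{\mathrm e^{-\lambda/2}}{\sqrt2\,cC}\cdot\mathrm e^{\lambda L/2}.$$

**Proof** Put $h:=\lfloor L/2\rfloor$ and $\tau_L:=\max_{h\le\ell<L}|\boldsymbol\phi_L(\ell)|$. The signals $\mathbf x^\pm:=(\mathbf e_0\pm\mathbf e_h)/\sqrt2$ are orthonormal, so for this pair the left side of (2) equals $\sqrt2$. By (1),

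$$M_{\boldsymbol\phi_L}[\mathbf x^\pm](m,n)=\frac{|a\pm b|^2}{2L},\qquad a:=\overline{\boldsymbol\phi_L(-m)},\quad b:=\overline{\boldsymbol\phi_L(h-m)}\,\mathrm e^{-2\pi\mathrm ihn/L}.$$

The residues of $-m$ and $h-m$ in $\{0,\dots,L-1\}$ differ by $h$ or by $L-h\ge h$, so the larger one is at least $h$. Hence, $D:=M_{\boldsymbol\phi_L}[\mathbf x^+]-M_{\boldsymbol\phi_L}[\mathbf x^-]$ satisfies

$$|D(m,n)|=\frac2L\,|\Re(a\overline b)|\le\frac2L\,|a||b|\le\frac{2C\tau_L}{L}.\tag{3}$$

There are $L^2$ entries, so $\|D\|_{\mathrm F}\le2C\tau_L$ and

$$s_L\ge\frac1{\sqrt2\,C\tau_L}.\tag{4}$$

Since $h\ge L_0$, we have $\tau_L\le c\mathrm e^{-\lambda h}\le c\mathrm e^{-\lambda(L-1)/2}$, and the claim follows. □

Decay entered only in the last line, so (4) is valid for every window bounded by $C$ and every $L\ge2$. It therefore also yields [2, theorem 8].

**Theorem 5** *Suppose that $\|\boldsymbol\phi_L\|_\infty<C$ for all $L\in\mathbb N$.*

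i. *If $\Phi$ is polynomially decaying with parameters $L_0,c,\kappa$, then $s_L\ge L^\kappa/(3^{|\kappa|}\sqrt2\,cC)$ for $L\ge2L_0$.*

ii. *If $\Phi$ is superpolynomially decaying, then $s_L/L^\kappa\to\infty$ for every $\kappa\in\mathbb R$.*

**Proof** For $L\ge2L_0$, the indices defining $\tau_L$ are at least $L_0$ and lie between $L/3$ and $L$. Thus, $\tau_L\le3^{|\kappa|}cL^{-\kappa}$, and (4) gives item i. Item ii follows from item i with exponent $\kappa+1$. □

**Remark 6 (On the comparison with the original proof)** *After its test signals are normalised, the proof in [2] gives exactly the bound of theorem 4, on the same range $L\ge2L_0$. Line (3) replaces its use of Plancherel's theorem, its autocorrelation lemma and its two tables of autocorrelations, which comprise seven cases. The only property of the exponentials in (1) that we used is that they have modulus one.*

## III. A matching upper bound

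Summing (3) a little more carefully gives the best possible order of growth for the class of windows in theorem 4.

For the upper bound, we use a result of Bojarovska and Flinth [4, theorem 2.3]. For $\boldsymbol\phi\in\mathbb C^L$, let

$$A(k,n):=\sum_{j=0}^{L-1}\overline{\boldsymbol\phi(j)}\,\boldsymbol\phi(j-k)\,\mathrm e^{2\pi\mathrm ijn/L},\qquad\mu:=\min_{0\le k,n<L}|A(k,n)|.$$

If $\mu>0$, their lower frame bound, applied to $\mathbf x\mathbf x^*-\mathbf y\mathbf y^*$ and written in the normalisation (1), states that all $\mathbf x,\mathbf y\in\mathbb C^L$ satisfy

$$\|\mathbf x\mathbf x^*-\mathbf y\mathbf y^*\|_{\mathrm F}\le\frac{\sqrt L}{\mu}\,\|M_{\boldsymbol\phi}[\mathbf x]-M_{\boldsymbol\phi}[\mathbf y]\|_{\mathrm F}.$$

For unit vectors, we also have

$$\inf_{\alpha\in\mathbb R}\|\mathbf x-\mathrm e^{\mathrm i\alpha}\mathbf y\|_2^2=2-2|\mathbf y^*\mathbf x|\le2-2|\mathbf y^*\mathbf x|^2=\|\mathbf x\mathbf x^*-\mathbf y\mathbf y^*\|_{\mathrm F}^2.$$

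Consequently, as in [8, corollary 4.1],

$$s_L\le\sqrt L/\mu.\tag{5}$$

We apply this to geometric windows. Truncated windows of this type, together with the summation of the resulting geometric series, are used in [7].

**Theorem 7** *Let $\lambda>0$, $q:=\mathrm e^{-\lambda}$ and $h:=\lfloor L/2\rfloor$.*

i. *Under the assumptions of theorem 4, there is a $c'>0$ such that $s_L\ge c'\sqrt L\,\mathrm e^{\lambda L/2}$ for all $L\ge2L_0$.*

ii. *If $\boldsymbol\phi_L(\ell)=q^\ell$ for $0\le\ell<L$, then for all odd $L\ge3$,*

$$\frac{\sqrt{1-q^2}}2\,\sqrt L\,\mathrm e^{\lambda h}\ \le\ s_L\ \le\ \frac2{(1-q)^2}\,\sqrt L\,\mathrm e^{\lambda h}.$$

**Proof** In (3), one of $|a|,|b|$ is at most $\tau_L$, so $|a|^2|b|^2\le\tau_L^2(|a|^2+|b|^2)$. Summing over $m$ and $n$ gives $\|D\|_{\mathrm F}^2\le8\tau_L^2\|\boldsymbol\phi_L\|_2^2/L$. Thus, for every $L\ge2$,

$$s_L\ge\frac{\sqrt L}{2\tau_L\|\boldsymbol\phi_L\|_2}.$$

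Item i follows from $\tau_L\le cq^h$ and $\|\boldsymbol\phi_L\|_2^2\le L_0C^2+c^2/(1-q^2)$. The lower bound in item ii follows from $\tau_L=q^h$ and $\|\boldsymbol\phi_L\|_2^2\le1/(1-q^2)$.

For the upper bound, fix $k,n\in\{0,\dots,L-1\}$ and put $\omega:=\mathrm e^{2\pi\mathrm in/L}$. Then,

$$A(k,n)=q^{L-k}\sum_{j=0}^{k-1}(q^2\omega)^j+q^{-k}\sum_{j=k}^{L-1}(q^2\omega)^j=\frac{(1-q^L)(q^{L-k}+q^k\omega^k)}{1-q^2\omega}.$$

As $L=2h+1$, one of $k$ and $L-k$ is at most $h$ and the other is at least $h+1$. Hence, $|q^{L-k}+q^k\omega^k|\ge(1-q)q^h$. Together with $1-q^L\ge1-q$ and $|1-q^2\omega|\le2$, this gives $\mu\ge(1-q)^2q^h/2$. The upper bound now follows from (5). □
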